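# Exactly Minimax Classification with Dyadic Classification Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the asymptotic minimax excess error, constant included, for two classes of distributions in dimension $d\ge3$, and gives one tree classifier that attains it on both. When the Bayes decision boundary satisfies the box-counting condition of Scott and Nowak, the minimax risk is asymptotic to $n^{-1/d}$ times a continuous periodic function of $\log n$. We give a variational formula for this function and show that it is not constant in high dimensions. When the Bayes set is only assumed to have bounded perimeter, the minimax risk is asymptotic to $(\log n/n)^{1/d}$ times a constant that we find explicitly. On each class, the worst-case risk of our classifier divided by the minimax risk tends to one. The classifier is told neither the class nor its parameters, and is computed in $O(n\log n)$ operations.

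## 1 Introduction

Scott and Nowak [1] studied *dyadic classification trees* (DCTs) pruned with a spatially adaptive penalty. They bounded the expected excess error by $O((\log n/n)^{1/d})$ when the features have a bounded density and the Bayes decision boundary obeys a box-counting condition. Here $n$ is the sample size and $d$ the dimension. The corresponding lower bound, from Mammen and Tsybakov [2], has order $n^{-1/d}$.

Later work made dyadic trees adaptive to low noise, low-dimensional support and irrelevant features [3], and supplied further oracle inequalities [4]. It also treated sparse Bayes rules under bounded noise [5], decorated leaves [6] and non-dyadic splits [7]. These results locate the minimax risk up to a constant or logarithmic factor. They do not say what the minimax risk is, or whether a fast algorithm must lose a fixed multiple of it.

In this paper we answer both questions for $d\ge3$. The factor $(\log n)^{1/d}$ separating the guarantee of [1] from the minimax risk is replaced by $1+o(1)$. The new ingredient is a lookup table, shared by all leaves near the boundary, which turns the local configuration of training points into a local labeling.

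We then replace box counting by a bound on the perimeter of the Bayes set. For this class the rate $(\log n/n)^{1/d}$ turns out to be exactly right, and we compute the constant. To our knowledge, no sharp constant was known for either class, even for computationally unrestricted rules.

Several ideas are borrowed. Finding exact risks through priors with moment constraints goes back to Pinsker [8] and to Donoho and Johnstone [9], who also met log-periodic constants. Zhang [10] attained such constants adaptively by empirical Bayes methods. A shared table is a compound decision rule in the sense of Robbins [11], and resembles the universal denoiser of [12]. Our first penalty follows the spatial decompositions of [1, 13]. For the perimeter class we use a sparse prior, as in [14], and a scan statistic, as in [15]. The closest results for that class concern regression under bounded variation, where [16, 17] obtain rates up to logarithmic factors.

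## 2 Dyadic Classification Trees

Let $X\in[0,1]^d$ and $Y\in\{-1,+1\}$. Write $\epsilon(h)$ for the error probability of a classifier $h$, $\epsilon^*$ for the Bayes error, and $\mathcal E(h)=\epsilon(h)-\epsilon^*$. Lebesgue measure is $\lambda$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

A cube of *level* $j$ is a dyadic cube of side $2^{-j}$. Our trees have the unit cube as root, and the children of an internal node are its $2^d$ subcubes. With a label at each leaf, such a tree is a DCT in the sense of [1], with $d$ cyclic splits made at once. A cube is *mixed* for a classifier $g$ if $g$ is not almost everywhere constant on it. Let $N_j(g)$ be the number of mixed cubes of level $j$.

**Definition 1** *Let $c_1>1$, let $m_0$ be a power of two, and let $c_2m_0^{d-1}\ge1$. The class $\mathcal F=\mathcal F(c_1,c_2,m_0)$ consists of the distributions satisfying*

**A1** (Bounded density): *$\mathbf P\{X\in A\}\le c_1\lambda(A)$ for all measurable $A$.*

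**A2** (Box counting): *Some Bayes classifier $g$ has $N_j(g)\le c_22^{j(d-1)}$ whenever $2^j\ge m_0$.*

If $c_2m_0^{d-1}<1$, no cube of side $1/m_0$ can be mixed and the problem is parametric.

This is the class of [1], where we take the boundary to pass through a cube when it enters the interior. A stricter reading also counts closed cubes that the boundary merely touches. That gives a subclass of $\mathcal F$, to which all our upper bounds apply.

The minimax risk of a class $\mathcal C$ is $R_n(\mathcal C)=\inf\sup_{\mathcal C}\mathbf E\,\mathcal E(h_n)$. The infimum is over all rules $h_n$, possibly randomized, based on $n$ independent samples.

Under A1, write $c_1f_\pm$ for the density of $\mathbf P\{X\in\cdot\,,Y=\pm1\}$, so that $f_++f_-\le1$. Put $\theta=f_+-f_-$. A classifier $g$ is Bayes if and only if $g\theta\ge0$ almost everywhere, and

$$\mathcal E(h)=c_1\int(-h\theta)_+ .\tag{1}$$

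## 3 Exact Minimax Risk with Table-Decorated Trees

We describe a countable family of *candidate* classifiers. Section 4 adds a second family, and Section 5 defines the final classifier $T_n$ by validation among them.

Every candidate has rational parameters $c>1$ and $\delta\in(0,1/10)$, and uses two subsamples. The first, $S_1$, consists of a Poisson number of points with mean $\nu=(1-3\delta)n$, taken from the first $\lfloor(1-2\delta)n\rfloor$ observations. If too few are available, we take them all. This has exponentially small probability, so we treat $S_1$ as a Poisson process. The second subsample, $S_2$, consists of the next $n_2=\lfloor\delta n\rfloor$ observations. The empirical error on $S_2$ is $\hat\epsilon$.

Fix positive integers $\ell$ and $k$, and let $J=\lfloor d^{-1}\log_2n\rfloor-\ell$. Call the cubes of level $J$ *blocks* and those of level $J+k$ *pixels*. The *pattern* of a block lists the number of points of $S_1$ with each label in each of its pixels, with counts capped at $k$. A *table* maps patterns to labelings of the $2^{kd}$ pixels. For each $k$ there are finitely many tables. Applying one table to every block produces a classifier $\phi$.

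A *table-decorated tree* has depth at most $J$, and each of its leaves predicts with $+1$, $-1$ or $\phi$. The candidate with parameters $(c,\delta,\ell,k,\text{table})$ is

$$\hat T=\arg\min_T\ \hat\epsilon(T)+\Delta(T),\qquad \Delta(T)=5\sum_{v\in T}\sqrt{c\,\lambda(v)/n_2},\tag{2}$$

where the sum is over all nodes of $T$. Its oracle inequality has leading constant one.

**Theorem 1** *Let $d\ge2$ and assume A1 with $c_1\le c$. For any depth $J$ and any fixed classifier $\phi$,*

$$\mathbf E\,\mathcal E(\hat T)\le\min_T\{\mathcal E(T)+\Delta(T)\}+\sqrt{c/n_2}.$$

The minimax constant comes from a decision problem on one block. A *patch* is a triple $(f_+,f_-,g)$ of functions on the unit cube, all constant on the cubes of some level, such that

$$f_\pm\ge0,\qquad f_++f_-\le1,\qquad g\in\{-1,+1\},\qquad g\theta\ge0,$$

where again $\theta=f_+-f_-$. A finitely supported prior $\pi$ on patches is *admissible* if $\mathbf E_\pi N_j(g)\le2^{j(d-1)}$ for all $j\ge0$.

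Draw a patch from $\pi$ and observe independent Poisson processes with intensities $uf_+$ and $uf_-$. Let $V(\pi,u)$ be the least value of $\mathbf E\int(-h\theta)_+$ over classifiers $h$ built from these observations. Define

$$V(u)=\sup_{\pi\text{ admissible}}V(\pi,u),\qquad\psi(u)=u^{1/d}V(u),\qquad\Psi_d(u)=\lim_{s\to\infty}\psi(2^{sd}u),$$

with $s$ running through the integers.

**Theorem 2** *Let $d\ge3$. The limit $\Psi_d$ exists, is continuous, and satisfies $\Psi_d(2^du)=\Psi_d(u)$ and*

$$xe^{-x^d}\le\Psi_d(x^d)\le x/2+35x^{1-d/2}\qquad(x>0).\tag{3}$$

*For every class $\mathcal F(c_1,c_2,m_0)$,*

$$\sup_{\mathcal F}\mathbf E\,\mathcal E(T_n)\ \sim\ R_n(\mathcal F)\ \sim\ c_1^{1-1/d}c_2\,\Psi_d(c_1n)\,n^{-1/d}.$$

For $1<x<2$, apply the upper bound in (3) at $x$ and the lower bound at $x/2$. This gives $\Psi_d(x^d)\to x/2$ as $d\to\infty$. For $d\ge30$, (3) gives $\Psi_d(1.6^d)<0.85$ and $\Psi_d(1/d)\ge(ed)^{-1/d}>0.86$. In these dimensions, therefore, $n^{1/d}R_n(\mathcal F)$ has no limit.

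The condition $d\ge3$ makes scales much coarser than $n^{-1/d}$ negligible. In the plane they all contribute equally.

**Proposition 1** *If $d=2$, then $R_n(\mathcal F)$ has exact order $n^{-1/2}\log n$.*

Thus the planar case of the bound in [1] could hold only under the stricter reading of A2.

## 4 An Explicit Constant for Boundaries of Finite Perimeter

For an open set $Q$, let $\operatorname{Per}(G;Q)$ be the total variation of $1_G$ in $Q$. For smooth $G$ this is the area of $\partial G\cap Q$. Define $\mathcal P=\mathcal P(c_1,c_3)$, for $c_1>1$ and $c_3>0$, by A1 and

**A2′** (Bounded perimeter): *For some Bayes classifier $g$, the set $G=\{g=1\}$ has $\operatorname{Per}(G;(0,1)^d)\le c_3$.*

The stricter reading of A2 implies A2′ with $c_3=2dc_2$. Indeed, the union of the closed level-$j$ cubes in $G$ that miss the boundary has perimeter at most $2dc_2$ and converges to $G$ in measure, and perimeter is lower semicontinuous. Unlike A2, condition A2′ lets small islands be scattered over the whole cube. Our second family of candidates scans for them.

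The parameters are $(c,\delta,k)$. Put $r=(\log n/n)^{1/d}$ and $J=\lfloor\log_2(1/r)\rfloor-k$. Blocks now have level $J$ and side $H$, and pixels have level $J+2k$ and side $\tau$. Let $m=c\nu\tau^d$. If pixel $a$ contains $n_a$ points of $S_1$ with label sum $Z_a$, set $\hat\theta_a=Z_a/\max(m,n_a)$. Define

$$K(w)=\tfrac{1+w}2\log(1+w)+\tfrac{1-w}2\log(1-w),\qquad0\le w\le1 .$$

A block $B$ is *interior* if the concentric cube $B^*$ of side $3H$ lies in the unit cube. We say that $B$ *raises an alarm* against a sign $s$ if it is not interior, or if

$$m\sum_{a\subset B^*}K\big((-s\hat\theta_a)_+\big)\ge(1/d+2\delta)\log n.\tag{4}$$

The classifier $\phi_s$ predicts $\operatorname{sign}\hat\theta_a$ on the pixels of such blocks, breaking ties arbitrarily, and predicts $s$ elsewhere.

Now assign a sign $\sigma(v)$ to every cube $v$ of level at most $J$. Let $T_\sigma$ use $\phi_{\sigma(B)}$ on each block $B$. Call $v$ a *switch* if its sign differs from that of its parent, where the root is given a parent of sign $-1$. The candidate minimizes

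$$\hat\epsilon(T_\sigma)+\Delta'(\sigma),\qquad\Delta'(\sigma)=\sum_{v\text{ switch}}\alpha(v),\qquad\alpha(v)=2\sqrt{\frac{c\lambda(v)\log n}{n_2}}+\frac{3\log n}{n_2}.\tag{5}$$

**Theorem 3** *Let $d\ge3$, let $\omega_d$ be the volume of the unit ball, and put*

$$\mu_d=\max_{0<w\le1}\frac{w}{K(w)^{1/d}},\qquad\kappa_d=\frac{\mu_d}{d\,(d\omega_d)^{1/d}}.$$

*For every class $\mathcal P(c_1,c_3)$,*

$$\sup_{\mathcal P}\mathbf E\,\mathcal E(T_n)\ \sim\ R_n(\mathcal P)\ \sim\ \kappa_d\,c_1^{1-1/d}c_3\left(\frac{\log n}{n}\right)^{1/d}.$$

For example, $\kappa_3\approx0.164$. The hardest distributions hide roughly $n^{1-1/d}$ small balls among roughly $n$ possible sites. A ball cannot be located unless its labels carry $(1/d)\log n$ nats of information.

## 5 Efficient Algorithms

We regard $d$ as fixed and count real arithmetic, rounding and elementary functions at unit cost. A candidate with fixed parameters has $O(n)$ pixels, so its counts, alarms and empirical errors take $O(n)$ operations.

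Both minimizations are solved from the leaves upward. For (2), the cost of a node is its own penalty plus the smallest of four quantities: the empirical errors on that node of $+1$, $-1$ and $\phi$, and the total cost of its children. The last option is omitted at level $J$. For (5), let $\operatorname{cost}(B,s)$ be the empirical error of $\phi_s$ on block $B$, and use

$$\operatorname{cost}(v,s)=\sum_{v'\text{ child of }v}\min\{\operatorname{cost}(v',s),\ \operatorname{cost}(v',-s)+\alpha(v')\}.$$

Each candidate thus takes $O(n)$ operations. It returns an array of pixel labels, which is a DCT.

To define $T_n$, fix an effective enumeration of the candidates of both families. Reserve the last $\lfloor n/\log n\rfloor$ observations for validation. Run the first $\lceil\sqrt{\log n}\rceil$ candidates for at most $n\sqrt{\log n}$ operations each. Replace a candidate by the constant $+1$ if it does not finish, has $J<0$, or needs a reserved observation. Let $T_n$ be the output with the least validation error. The total cost is $O(n\log n)$.

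Each fixed candidate $\hat T$ takes part once $n$ exceeds a threshold that does not depend on the distribution. From then on, Hoeffding's inequality and a union bound give

$$\mathbf E\,\mathcal E(T_n)\le\mathbf E\,\mathcal E(\hat T)+O(n^{-1/2}\log n)\tag{6}$$

uniformly over all distributions. For $d\ge3$ the remainder is $o(n^{-1/d})$.

## 6 Conclusions

In dimension three and higher, one near-linear-time tree classifier is asymptotically minimax, with the exact constant, on every box-counting class and every perimeter class. The logarithm in the rate of [1] disappears on the former and is necessary on the latter.

The results are asymptotic. There are very many tables, so we expect the ratio in Theorem 2 to approach one slowly. We have no closed form for $\Psi_d$ in a fixed dimension. We also leave open the sharp constants in the plane, under the stricter reading of A2, and for smoother boundaries.

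## 7 Proofs

We begin with Theorem 1. Put $s_j=\sqrt{c2^{-jd}/n_2}$, and let $M_j(T)$ count the nodes of $T$ of level at most $j$. Since $\sum_{i\ge j}s_i\le2s_j$, we have $\sum_{j\le J}\frac52M_j(T)s_j\le\Delta(T)$.

Let $A_j(T)$ be the event that $X$ falls in a leaf of level $j$ and is misclassified. Let $D_j(T)$ be its probability minus its empirical frequency, so that $\epsilon(T)-\hat\epsilon(T)=\sum_jD_j(T)$.

Trees with $M_j(T)=M$ produce at most $4^M$ different events $A_j(T)$. To see this, list their first $M$ nodes breadth first, and mark each as internal or as one of three kinds of leaf. Each such event has probability at most $cM2^{-jd}$. Chernoff's bound for the lower binomial tail therefore gives $\mathbf P\{D_j(T)>t\}\le e^{-t^2/(2Ms_j^2)}$. Hence

$$\mathbf E\max_T\Big(D_j(T)-\tfrac52M_j(T)s_j\Big)_+\le\sum_{M\ge1}4^M\int_{5Ms_j/2}^\infty e^{-t^2/(2Ms_j^2)}dt\le\frac{2s_j}5\sum_{M\ge1}(4e^{-25/8})^M\le\frac{s_j}2.$$

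Summing over $j$ gives $\mathbf E\max_T\{\epsilon(T)-\hat\epsilon(T)-\Delta(T)\}\le s_0$. So, for every fixed $T$,

$$\mathbf E\,\epsilon(\hat T)\le\mathbf E\{\hat\epsilon(\hat T)+\Delta(\hat T)\}+s_0\le\epsilon(T)+\Delta(T)+s_0.\qquad\square$$

The lower bounds in Theorems 2 and 3 use the following reduction.

**Lemma 1** *Suppose a random distribution lies in $\mathcal C$ with probability at least $1-q$. Let $\mathcal B$ be the least expected excess error attainable from a sample of size $N$, where $N$ is Poisson and independent of the distribution. Then $R_n(\mathcal C)\ge\mathcal B-q-\mathbf P\{N<n\}$.*

To prove it, apply any $n$-sample rule to the first $n$ points, and bound the excess error by one on the exceptional events.

### 7.1 Proof of Theorem 2

**The function $\Psi_d$.** Given an admissible $\pi$, place independent rescaled draws from it in half of the children of the unit cube, and a fixed constant patch in the others. The resulting prior is admissible. By independence, its Bayes risk at intensity $2^du$ is $V(\pi,u)/2$. Thus $\psi(2^du)\ge\psi(u)$. It follows that $\Psi_d$ exists in $[0,\infty]$, satisfies $\Psi_d(2^du)=\Psi_d(u)$, and dominates $\psi$.

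For $u<u'$ we have

$$(u/u')V(u)\le V(u')\le V(u).\tag{7}$$

The first inequality follows by multiplying $f_\pm$ by $u/u'$, and the second by thinning the observations. So $\Psi_d$ is continuous once it is known to be finite.

Next give the $2^d$ children of the unit cube independent, uniformly random, noiseless labels, with $f_++f_-=1$. This prior is admissible. At intensity $(2x)^d$ a child is empty with probability $e^{-x^d}$, so $V((2x)^d)\ge\frac12e^{-x^d}$. This proves the lower bound in (3).

**Lower bound on the risk.** Consider sample sizes $n\to\infty$ and integers $J=J(n)$ with $c_1n2^{-Jd}\to u_0\in(0,\infty)$. Fix $u>u_0$, an admissible $\pi$, and $\delta\in(0,1)$.

Let $b_j=\lfloor c_22^{j(d-1)}\rfloor$. For $2^j\ge m_0$ we have $b_j\ge1$, and hence $b_{j+1}\le2^db_j$. Starting at side $1/m_0$, we can therefore select $\min(b_j,2^{jd})$ cubes at each level $j$, each later selection lying inside the preceding one. For large $J$, keep $M=\lfloor(1-\delta)c_22^{J(d-1)}\rfloor$ of the selected cubes of level $J$. Call their union $U$.

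Define $(f_+,f_-,g)$ on these cubes by independent rescaled draws from $\pi$. Outside $U$, put $g=-1$ and $f_+=0$, and let $f_-$ be the constant that makes the total probability one. Since $\lambda(U)\to0$ and $c_1>1$, A1 holds for large $n$.

Condition A2 holds up to level $J$, because only selected cubes can be mixed. The count $N_{J+j}(g)$ is a sum of $M$ independent bounded variables with means at most $2^{j(d-1)}$. It vanishes for all $j$ beyond a bound depending only on $\pi$. By Hoeffding's inequality, A2 fails with probability exponentially small in $M$.

Take a Poisson sample with mean size $n'=u2^{Jd}/c_1$. Since $n'/n\to u/u_0>1$, the probability of fewer than $n$ points is exponentially small.

Consider one of the $M$ cubes, and reveal the patches in all the others. After rescaling, the data in this cube form the experiment defining $V(\pi,u)$. The remaining data depend on its patch only through the number of points outside $U$. That number is Poisson, with a mean that exceeds $n/2$ and varies by at most $u$ with the patch. Freezing the mean changes the law by $O(n^{-1/2})$ in total variation. The expected contribution of this cube to (1) is thus at least $c_12^{-Jd}(V(\pi,u)-o(1))$.

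Summing over the cubes and using Lemma 1 gives

$$\liminf2^JR_n(\mathcal F)\ge(1-\delta)c_1c_2V(\pi,u).$$

Take the supremum over $\pi$, and let $\delta\to0$ and $u\downarrow u_0$, using (7). Then $\liminf(c_1n)^{1/d}R_n(\mathcal F)\ge c_1c_2\psi(u_0)$. Replacing $J$ by $J-s$ replaces $u_0$ by $2^{sd}u_0$. Hence, along the given sequence,

$$\liminf\,(c_1n)^{1/d}R_n(\mathcal F)\ge c_1c_2\Psi_d(u_0).\tag{8}$$

**Finiteness of $\Psi_d$.** Fix a distribution in $\mathcal F$. Let $T^*$ split exactly the mixed cubes of level less than $J$, and label its unmixed leaves by $g$. At level $j$ it has $2^dN_{j-1}(g)$ nodes, which is at most $2c_22^{j(d-1)}$ when $2^{j-1}\ge m_0$. Since $10/(1-2^{-1/2})<35$,

$$\Delta(T^*)\le35c_2\sqrt{c/n_2}\;2^{J(d/2-1)}+O(n_2^{-1/2}).\tag{9}$$

The mixed leaves have total probability at most $c_1c_22^{-J}$. Giving each its better constant label makes $\mathcal E(T^*)$ at most half of this. Apply Theorem 1 to the whole sample, with $c=c_1$ and $\phi$ constant. We obtain

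$$R_n(\mathcal F)\le\tfrac12c_1c_22^{-J}+35c_2\sqrt{c_1/n}\;2^{J(d/2-1)}+O(n^{-1/2}).$$

Comparing this with (8) along $n=\lfloor x^d2^{Jd}/c_1\rfloor$ proves the upper bound in (3). So $\Psi_d$ is continuous, bounded, and bounded away from zero.

Every sequence of sample sizes tending to infinity has a subsequence to which (8) applies, and along it $\Psi_d(c_1n)\to\Psi_d(u_0)$. This proves the lower bound of the theorem.

**Upper bound on the risk.** Fix a rational $c\ge c_1$ and parameters $\delta,\ell,k$, and let $J$ be as in Section 3. Put $u=c_1\nu2^{-Jd}$, so that $u\le c_12^{(\ell+1)d}$. We exhibit a good table for each distribution in $\mathcal F$.

Turn each mixed block into a patch as follows. Average $f_+$ and $f_-$ over each pixel. Keep $g$ on unmixed pixels, and replace it on mixed pixels by the sign of the averaged $\theta$, with ties broken arbitrarily. Then rescale to the unit cube. This creates no new mixed cubes and preserves the law of the pixel counts.

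Give each of these patches weight $1/(c_22^{J(d-1)})$, and put any remaining weight on a constant patch. The resulting prior $\pi$ is admissible, because its expected number of mixed cubes of level $j$ is at most

$$\frac{N_{J+j}(g)}{c_22^{J(d-1)}}\le2^{j(d-1)}.$$

There is a Bayes rule for $\pi$ at intensity $u$ that depends only on the pixel counts and is constant on pixels. Choose a table that agrees with it whenever all counts are below $k$. The exceptional event has probability at most $u/k$ by Markov's inequality. Under $\pi$, the table therefore has expected loss at most $V(u)+u/k$.

For classifiers constant on pixels, averaging does not change the loss on an unmixed pixel. The mixed pixels have total volume at most $c_22^{-J-k}$. Decorating the mixed leaves of $T^*$ with this table thus gives

$$\mathbf E\,\mathcal E(T^*)\le c_1c_22^{-J}\big(V(u)+u/k+2^{-k}\big).$$

By (7), the bound $\psi\le\Psi_d$, and periodicity,

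$$2^{-J}V(u)\le(1-3\delta)^{-1}(c_1n)^{-1/d}\Psi_d(c_1n).$$

Apply Theorem 1 conditionally on $S_1$, followed by (9) and (6). There are finitely many tables for this $k$, so (6) eventually applies to all of them. Uniformly over $\mathcal F$,

$$n^{1/d}\,\mathbf E\,\mathcal E(T_n)\le\frac{c_1^{1-1/d}c_2\Psi_d(c_1n)}{1-3\delta}+35c_2\sqrt{\frac c\delta}\,2^{-\ell/2}+c_1c_22^{\ell+1}\Big(\frac{c_12^{(\ell+1)d}}k+2^{-k}\Big)+o(1).$$

The left side does not depend on $\delta,\ell,k$. Choosing $\delta$ small, then $\ell$ large, then $k$ large completes the proof. $\square$

### 7.2 Proof of Proposition 1

For the upper bound, apply Theorem 1 to the whole sample, with $J=\lfloor\frac12\log_2n\rfloor$ and the tree $T^*$ with constant labels. Its excess error is $O(n^{-1/2})$, and each level adds $O(n^{-1/2})$ to its penalty.

For the lower bound, let $X$ be uniform. For each $j$ with $m_0<2^j\le\sqrt n$, divide the strip $[0,1/m_0]\times[2^{-j},2^{1-j}]$ into $2^j/m_0$ squares of level $j$. On each square put $\mathbf E(Y\mid X)=\pm t_j$, where $t_j=2^j/(4\sqrt n)$ and the signs are independent and uniform. Put $Y=-1$ elsewhere. For $2^j\ge m_0$, the mixed squares of level $j$ lie in $[0,1/m_0]\times[0,2^{-j}]$, so A2 holds.

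Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $3n4^{-j}t_j^2=3/16$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$. Each square therefore contributes at least $t_j4^{-j}/4$ to the risk, and each level at least $1/(16m_0\sqrt n)$. The number of levels has order $\log n$. $\square$

### 7.3 Proof of Theorem 3

We use two classical inequalities. The relative isoperimetric inequality [18] states that, for every open cube $Q$,

$$\min\{\lambda(Q\cap G),\lambda(Q\setminus G)\}^{1-1/d}\le C_d\operatorname{Per}(G;Q).\tag{10}$$

The sharp Sobolev inequality [19] states that every compactly supported function $F$ of bounded variation satisfies

$$d\,\omega_d^{1/d}\,\|F\|_{d/(d-1)}\le|DF|(\mathbb R^d).\tag{11}$$

**Lower bound.** Fix $w,b,\delta\in(0,1)$. Let $D$ be the Kullback–Leibler divergence of a random sign with mean $w$ from one with mean $-b$. Let $X$ be uniform on a cube $U\subset(0,1)^d$ of volume $1/c_1$, and define $\rho$ by

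$$c_1n\omega_d\rho^d=(1-\delta)\frac{\log n}{dD}.$$

Place $L\asymp\rho^{-d}$ disjoint balls of radius $\rho$ in $U$. Include each in $G$ independently with probability

$$p=\frac{(1-\delta)c_3}{L\,d\omega_d\rho^{d-1}}\asymp\rho .$$

Put $\theta=w$ on $G$ and $\theta=-b$ on $U\setminus G$. By Chernoff's bound, A2′ fails with probability exponentially small in $\rho^{1-d}$.

Take a Poisson sample with mean size $(1+\delta)n$. The data outside a given ball are independent of its status and of the data inside it. Let $P_1$ and $P_0$ be the laws of the data inside when the ball is included and excluded. At any point $x$ of the ball, every rule $h$ satisfies

$$\mathbf E(-h(x)\theta(x))_+\ge\int\min\{pw\,dP_1,(1-p)b\,dP_0\}\ge pw\,P_1\Big\{\frac{dP_1}{dP_0}\le\frac{(1-p)b}{pw}\Big\}.$$

Under $P_1$, the log-likelihood ratio has mean $(1-\delta^2)d^{-1}\log n$ and variance $O(\log n)$. The logarithm of the threshold is $(1/d-o(1))\log n$. By Chebyshev's inequality, the last probability tends to one. Integrating over the balls and applying Lemma 1 gives

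$$R_n(\mathcal P)\ge(1-o(1))\,c_1L\omega_d\rho^dpw=(1-o(1))(1-\delta)c_1c_3w\rho/d.$$

Let $\delta,b\to0$, so that $D\to K(w)$, and optimize over $w$. This yields the stated constant.

**Upper bound.** The class grows with $c_1$, and the claimed constant is continuous in $c_1$. We may therefore assume that $c_1$ is rational. By (6), it suffices to study the candidate (5) with $c=c_1$.

Below, $C$ depends only on $d,c_1,c_3$, and $C_\delta$ may also depend on $\delta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to fixed $\delta,k$ and are uniform over $\mathcal P$. Note that $2^kr\le H<2^{k+1}r$, that $\tau<2^{1-k}r$, and that $m\asymp\log n$.

*Step 1: choosing the signs.* Condition on $S_1$, and put

$$\xi_v=1_{\{X\in v\}}\big(1_{\{\phi_+(X)\ne Y\}}-1_{\{\phi_-(X)\ne Y\}}\big).$$

Then $|\xi_v|\le1$ and $\mathbf E\xi_v^2\le c\lambda(v)$. Apply Bernstein's inequality to each of the at most $2n$ cubes. With probability at least $1-4/n$, the empirical mean of every $\xi_v$ is within $\alpha(v)$ of its expectation.

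The loss of $T_\sigma$ equals the loss of $\phi_-$ plus $\sum_{v\text{ switch}}\sigma(v)\xi_v$. So on this event, for all $\sigma$,

$$|(\epsilon-\hat\epsilon)(T_\sigma)-(\epsilon-\hat\epsilon)(\phi_-)|\le\Delta'(\sigma).$$

The minimizer $\hat T$ of (5) thus satisfies, for every fixed $\sigma$,

$$\mathbf E\,\mathcal E(\hat T)\le\mathbf E\,\mathcal E(T_\sigma)+2\Delta'(\sigma)+4/n.\tag{12}$$

From now on, let $\sigma(v)$ be a value that $g$ takes on at least half of $v$. The parent of a switch of level $j\ge1$ contains volume at least $2^{-jd}/2$ of each label. By (10), there are at most $C2^{j(d-1)}$ switches of level $j$. Summing over $j\le J$ gives

$$\Delta'(\sigma)\le C_\delta\big(H^{1-d/2}r^{d/2}+H^{1-d}r^d\big)\le C_\delta2^{-k/2}r.\tag{13}$$

*Step 2: pixels and blocks.* Let $\bar\theta$ be the pixelwise average of $\theta$, and let $\beta_a=\min\{\lambda(a\cap G),\lambda(a\setminus G)\}$. Since $\beta_a\le\tau\beta_a^{1-1/d}$, inequality (10) gives $\sum_a\beta_a\le C2^{-k}r$. For either sign $s$,

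$$\int_a(-s\theta)_+=\int_a(-s\bar\theta)_++\min\Big\{\int_a\theta_+,\int_a(-\theta)_+\Big\}\le\int_a(-s\bar\theta)_++\beta_a.\tag{14}$$

Also $\mathbf EZ_a=m\bar\theta_a$ and $\operatorname{Var}Z_a=\mathbf En_a\le m$. Hence

$$\mathbf E|\hat\theta_a-\bar\theta_a|\le\mathbf E|Z_a/m-\bar\theta_a|+\mathbf E(n_a-m)_+/m\le2/\sqrt m.\tag{15}$$

For an interior block $B$, put $A_B=B^*\cap\{g\ne\sigma(B)\}$ and $w_B=(-\sigma(B)\bar\theta)_+$. The label $\sigma(B)$ occupies volume at least $H^d/2$ in $B^*$, and the cubes $B^*$ have bounded overlap. So (10) gives

$$\#\{B\text{ interior}:\lambda(A_B)>y\}\le Cy^{-(1-1/d)}\qquad(0<y\le H^d/2).\tag{16}$$

Choose $\gamma>0$ so small that $c\gamma\le1/d$ and $(ec\gamma/\delta)^\delta\le1/e$. Set

$$t=\frac{(1/d+3\delta)\log n}{c\nu}.$$

Call an interior block *quiet* if $\lambda(A_B)\le\gamma r^d$, and *weak* if $\int_{B^*}K(w_B)\le t$. Quiet blocks are weak, since $K(w)\le w$ and $\int_{B^*}w_B\le\lambda(A_B)$. By (16), the blocks that are not quiet, including those that are not interior, have total volume $O(r)$. An alarm in $B$ will always mean an alarm against $\sigma(B)$.

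*Step 3: quiet blocks rarely raise alarms.* Let $B$ be quiet, and suppose by symmetry that $\sigma(B)=-1$. The number $N$ of points of $S_1$ in $A_B$ is Poisson with mean at most $c\gamma\log n$. Therefore

$$\mathbf P\{N>\delta\log n\}\le(ec\gamma/\delta)^{\delta\log n}\le1/n.$$

Condition on the locations of the points, with $N\le\delta\log n$. The statistic in (4) is nondecreasing in each label. Replacing the labels in $B^*\setminus A_B$ by fair signs can thus only raise the alarm probability. Replacing the other $N$ labels by fair signs lowers it by a factor of at most $2^N\le n^\delta$.

With fair signs, put $\bar n_a=\max(m,n_a)$. For $0<w\le1$, Chernoff's bound gives

$$\mathbf P\{\hat\theta_a\ge w\}\le\inf_{z>0}(e^{-zw}\cosh z)^{\bar n_a}=e^{-\bar n_aK(w)}\le e^{-mK(w)}.$$

The summands $mK((\hat\theta_a)_+)$ are therefore dominated by independent standard exponential variables. Their number $q$ does not depend on $n$, and their sum is at least $y$ with probability at most $(1+y)^qe^{-y}$. Under the true law, the alarm probability is thus at most

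$$n^{-1}+O\big(n^{-1/d-\delta}(\log n)^q\big)=o(r).$$

Alarms in quiet blocks contribute $o(r)$ to $\mathbf E\,\mathcal E(T_\sigma)$.

*Step 4: other alarms and missed alarms.* By (14) and (15), predicting $\operatorname{sign}\hat\theta_a$ on a pixel costs at most $c(2\lambda(a)/\sqrt m+\beta_a)$ in expectation. Alarms in blocks that are not quiet therefore contribute at most $o(r)+C2^{-k}r$.

By (15) and the uniform continuity of $K$, the statistic in (4) differs from $c\nu\int_{B^*}K(w_B)$ by $o(\log n)$ in mean. An interior block that is not weak thus raises an alarm with probability $1-o(1)$. Such blocks have total volume $O(r)$, so missed alarms in them contribute $o(r)$.

It remains to bound the cost of predicting $\sigma(B)$ on weak blocks. If $A_B$ fills a fraction $\zeta$ of a pixel $a$, then $w_B\le\zeta$ on $a$. So $\int_{a\setminus A_B}w_B\le\zeta(1-\zeta)\lambda(a)\le\beta_a$. Using (14) once more, we conclude that

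$$\mathbf E\,\mathcal E(T_\sigma)\le c\sum_{B\text{ weak}}\int_{B\cap A_B}w_B+C2^{-k}r+o(r).\tag{17}$$

*Step 5: the isoperimetric bound.* By (16), at most $C_\delta H^{1-d}$ weak blocks have $\lambda(A_B)>\delta^{2d}H^d$. Since $K(w)\ge w^2/2$, the Cauchy–Schwarz inequality gives $\int_Bw_B\le\sqrt{2tH^d}$ for each of them. Together they contribute at most $C_\delta2^{-k/2}r$ to (17).

Call the other weak blocks *thin*, and put $F=\sum_{B\text{ thin}}w_B1_{B\cap A_B}$. For $z\in\mathbb R^d$, let $Q_z$ and $Q_z'$ be the open cubes centered at $z$ with sides $H$ and $(1-2\delta)H$.

Suppose $Q_z'$ meets a thin block $B$. Then $Q_z\subset B^*$, and $A=Q_z\cap A_B$ has volume at most $\delta^{2d}H^d<H^d/2$. So $\sigma(B)$ is the strict majority label in $Q_z$. All thin blocks meeting $Q_z'$ therefore have the same sign, and $F\le w_B1_A$ on $Q_z'$. The bound $w\le\mu_dK(w)^{1/d}$ and Hölder's inequality give

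$$\int_{Q_z'}F\le\mu_d\,t^{1/d}\,\lambda(A\cap Q_z')^{1-1/d}.$$

Take a cutoff $0\le\chi\le1$ that equals one on $Q_z'$, is compactly supported in $Q_z$, and has $|\nabla\chi|\le2/(\delta H)$. Applying (11) to $\chi1_A$ yields

$$d\omega_d^{1/d}\lambda(A\cap Q_z')^{1-1/d}\le\operatorname{Per}(G;Q_z)+\frac{2\lambda(A)}{\delta H}\le(1+C\delta)\operatorname{Per}(G;Q_z).$$

The last step uses $\lambda(A)\le\delta^2H\lambda(A)^{1-1/d}$ and (10). Consequently

$$\int_{Q_z'}F\le(1+C\delta)\frac{\mu_dt^{1/d}}{d\omega_d^{1/d}}\operatorname{Per}\big(G;Q_z\cap(0,1)^d\big).$$

This also holds when $Q_z'$ meets no thin block, since the left side is then zero. Now integrate over $z$. The left side gives $(1-2\delta)^dH^d\int F$, and the perimeter term gives at most $H^dc_3$. Since $t^{1/d}\le(1+C\delta)(dc)^{-1/d}r$, we obtain

$$c\int F\le(1+C\delta)\kappa_dc^{1-1/d}c_3\,r.$$

Combining this with (6), (12), (13) and (17) gives

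$$\limsup_{n\to\infty}\ r^{-1}\sup_{\mathcal P}\mathbf E\,\mathcal E(T_n)\le(1+C\delta)\kappa_dc_1^{1-1/d}c_3+C_\delta2^{-k/2}.$$

Let $k\to\infty$ and then $\delta\to0$. $\square$
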